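\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\WW}{\mathcal W}
\newcommand{\sP}{\mathsf P}
\newcommand{\sD}{\mathsf D}
\newcommand{\rt}{\varnothing}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gr}{\operatorname{gra}}
\newcommand{\prox}{\operatorname{Prox}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{\textsf{From Carlier's inequality to an exact series\\ for the Fenchel--Young gap}}
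\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carlier's inequality bounds the Fenchel--Young gap from below by a squared proximal residual. Bauschke, Singh, and Wang strengthened this bound to an infinite series, which in general still falls short of the gap.

We show that their series is one branch of a series indexed by a binary tree, and that for every constant parameter the sum over the whole tree \emph{equals} the gap. For variable parameters, we compute the defect and characterize when it vanishes for all functions. These results hold for every proper lower semicontinuous convex function on every Banach space, with approximate proximal steps in the nonreflexive case. We also obtain a sharp reverse inequality and relative error bounds that depend on neither the function nor the space.
\end{abstract}

\section{Introduction}

In all that follows,
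\begin{equation}
\text{$X\neq\{0\}$ is a real Banach space}
\end{equation}
with dual $X^*$ and pairing $\scal{\cdot}{\cdot}$, and
\begin{equation}
\label{e:f}
f\colon X\to\left]-\infty,+\infty\right]\;\;\text{is a proper lower semicontinuous convex function}
\end{equation}
with conjugate $f^*$. A Hilbert space is identified with its dual. The \emph{Fenchel--Young gap}
\begin{equation}
G(x,x^*):=f(x)+f^*(x^*)-\scal{x}{x^*}\in[0,+\infty]
\end{equation}
vanishes precisely on $\gr\partial f$. For Hilbert spaces, Carlier \cite{Carlier} showed that
\begin{equation}
\label{e:Carlier}
(\forall\gamma>0)\quad G(x,x^*)\geq\frac{\|x-\prox_{\gamma f}(x+\gamma x^*)\|^2}{\gamma}.
\end{equation}
Bauschke, Singh, and Wang \cite[Corollary~7.4]{BSW} improved this as follows. Given positive numbers $(\gamma_k)_{k\geq1}$, put $a_0^*:=x^*$, $a_k:=\prox_{\gamma_kf}(x+\gamma_ka_{k-1}^*)$, and $a_k^*:=a_{k-1}^*+(x-a_k)/\gamma_k$. Then
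\begin{equation}
\label{e:BSW}
G(x,x^*)\geq\sum_{k=1}^\infty\frac{\|x-a_k\|^2}{\gamma_k}.
\end{equation}

Later work has extended \eqref{e:Carlier} beyond Hilbert spaces. Burachik and Mart\'inez-Legaz \cite{BML} and Combettes and Mayrand \cite{CM} treated reflexive spaces by means of an auxiliary operator; the bounds in \cite{CM} can beat \eqref{e:Carlier} even on the real line. Yang \cite[Corollary~4.2]{Yang}, improving a constant of Voisei and Z\u{a}linescu \cite{VZ}, proved in every Banach space that
\begin{equation}
\label{e:Yang}
G(x,x^*)\geq\inf_{(a,a^*)\in\gr\partial f}\Big(\frac{\|x-a\|^2}{2\gamma}+\frac{\gamma\|x^*-a^*\|^2}{2}\Big).
\end{equation}
These later estimates are in fact lower bounds for the Fitzpatrick gap, i.e., for the supremum of $\scal{a-x}{x^*-a^*}$ over $\gr\partial f$. When $f=\frac12\|\cdot\|^2$ on a Hilbert space, that supremum is only half of $G(x,x^*)$. For this $f$, the inequality \eqref{e:BSW} is also strict whenever $x\neq x^*$.

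\emph{Our goal is to complete \eqref{e:BSW} to an identity that is valid in every Banach space (Theorem~\ref{t:main}), and to deduce from it a reverse inequality and universal error bounds (Theorem~\ref{t:reverse}).}

The simplest case of the identity reads as follows. Let $X$ be a Hilbert space and fix any $\gamma>0$. Compute $a=\prox_{\gamma f}(x+\gamma x^*)$ and $a^*=x^*+(x-a)/\gamma$, replace $(x,x^*)$ by the \emph{two} pairs $(a,x^*)$ and $(x,a^*)$, and repeat. If $(x_w,x_w^*)$ denotes the pair at the node $w$ of the resulting binary tree, then
\begin{equation}
\label{e:intro}
G(x,x^*)=\sum_w\frac{\|x_w-\prox_{\gamma f}(x_w+\gamma x_w^*)\|^2}{\gamma},
\end{equation}
whether or not the left side is finite. The term at the root is Carlier's bound, and the branch that always selects the second pair carries the series in \eqref{e:BSW}.

Section~\ref{sec:split} collects the tools for a single step, and the tree is built in Section~\ref{sec:trees}. The main theorem is proved in Section~\ref{sec:main}. Reverse inequalities are the topic of Section~\ref{sec:reverse}. In Section~\ref{sec:asymp}, we find the limits of the series in \eqref{e:BSW} for small and large parameters. Section~\ref{sec:examples} tests the sharpness of our estimates, and Section~\ref{sec:cyc} deals with operators that need not be subdifferentials. For standard notation and facts from convex analysis, we refer to \cite{BC} and \cite{Zal}.

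\section{Splitting the gap}
\label{sec:split}

The following identity is implicit in Carlier's argument; see also the proof of \cite[Corollary~2.3]{BSW}.

\begin{lemma} {\bf (splitting)}
Let $(x,x^*)\in X\times X^*$ and $(a,a^*)\in\gr\partial f$. Then
\begin{equation}
\label{e:split}
G(x,x^*)=\scal{a-x}{x^*-a^*}+G(a,x^*)+G(x,a^*).
\end{equation}
\end{lemma}
\begin{proof}
Expand the right side and use $f(a)+f^*(a^*)=\scal{a}{a^*}$. The only possibly infinite terms are $f(x)$ and $f^*(x^*)$, and each occurs once on either side.
\end{proof}

Our upper bounds for $G$ will come from two points of the graph.

\begin{definition} {\bf (bracket)}
A pair $(u,u^*)\in X\times X^*$ is a \emph{bracket} for $(x,x^*)$ if both $(x+u,x^*)$ and $(x,x^*-u^*)$ lie in $\gr\partial f$.
\end{definition}

\begin{lemma}
\label{l:bracket}
Let $(u,u^*)$ be a bracket for $(x,x^*)$. Then
\begin{equation}
\label{e:bracket}
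G(x,x^*)\leq\scal{u}{u^*}.
\end{equation}
Moreover, if $(a,a^*)=(x+d,x^*-d^*)\in\gr\partial f$, then $(u-d,d^*)$ is a bracket for $(a,x^*)$, and $(d,u^*-d^*)$ is a bracket for $(x,a^*)$.
\end{lemma}
\begin{proof}
Since $x^*\in\partial f(x+u)$, we have $G(x,x^*)=f(x)-f(x+u)+\scal{u}{x^*}$. Since $x^*-u^*\in\partial f(x)$, we have $f(x)-f(x+u)\leq\scal{u}{u^*-x^*}$. This gives \eqref{e:bracket}. The other claims are immediate from the definition.
\end{proof}

We next describe the steps that replace the proximal mapping in a Banach space.

\begin{definition} {\bf (proximal pair)}
Let $\gamma>0$ and $\kappa\geq1$. We call $(a,a^*)\in\gr\partial f$ a \emph{$(\gamma,\kappa)$-proximal pair} for $(x,x^*)$ if $d:=a-x$, $d^*:=x^*-a^*$, and $C:=\scal{d}{d^*}$ satisfy
\begin{equation}
\label{e:pair}
\frac{\|d\|^2}{2\gamma}+\frac{\gamma\|d^*\|^2}{2}\leq\kappa C.
\end{equation}
\end{definition}

For such a pair,
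\begin{equation}
\label{e:three}
\|d\|\|d^*\|\leq\kappa C,\qquad \|d\|^2/\gamma\leq2\kappa C,\qquad \gamma\|d^*\|^2\leq2\kappa C.
\end{equation}
In particular $C\geq0$, and $C>0$ unless $(x,x^*)\in\gr\partial f$. If $\kappa=1$, then $C\leq\|d\|\|d^*\|$ forces $\|d\|=\gamma\|d^*\|$, and so
\begin{equation}
\label{e:exact}
C=\|d\|^2/\gamma=\gamma\|d^*\|^2.
\end{equation}
If $\kappa=1$ and $X$ is a Hilbert space, then \eqref{e:pair} says that $d=\gamma d^*$. Thus $a=\prox_{\gamma f}(x+\gamma x^*)$, and $C$ is the right side of \eqref{e:Carlier}.

The existence of proximal pairs is a form of the quasidensity of subdifferentials; see \cite{Simons} and \cite[Lemma~3.1]{Yang}. A direct proof is short.

\begin{fact}
\label{f:exist}
If $\kappa>1$ or $X$ is reflexive, then every $(x,x^*)$ has a $(\gamma,\kappa)$-proximal pair.
\end{fact}
\begin{proof}
If $(x,x^*)\in\gr\partial f$, take $(a,a^*)=(x,x^*)$. Otherwise, since $\gr\partial f$ is closed, the left side $Q$ of \eqref{e:pair} is bounded below on $\gr\partial f$ by some $\delta>0$. The function $h:=f-\scal{\cdot}{x^*}+\|\cdot-x\|^2/(2\gamma)$ is bounded below and has bounded sublevel sets. Let $\eta>0$. Ekeland's principle and the sum rule provide $(a,a^*)\in\gr\partial f$ and $j\in X^*$ such that, with $r:=\|d\|/\gamma$,
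\[
h(a)\leq\inf h+1,\qquad \|j\|=r,\qquad \scal{d}{j}=\gamma r^2,\qquad \|j-d^*\|\leq\eta.
\]
Hence $Q-C\leq\gamma\eta(2r+\eta/2)$, where $r$ is bounded independently of $\eta$. If $\kappa>1$ and $\eta$ is small, then $Q-C\leq(1-1/\kappa)\delta\leq(1-1/\kappa)Q$, which is \eqref{e:pair}. If $X$ is reflexive, then $h$ has a minimizer and we may take $\eta=0$.
\end{proof}

\section{Carlier trees}
\label{sec:trees}

Let $\WW$ be the set of finite words in the letters $\sP$ (primal) and $\sD$ (dual), including the empty word $\rt$, and let $|w|$ be the length of $w$. A \emph{branch} is an infinite word $\omega$, and $\omega|n$ is its prefix of length $n$. Fix positive \emph{parameters} $(\gamma_w)_{w\in\WW}$ and \emph{tolerances} $\kappa_n\geq1$ such that
\begin{equation}
K:=\prod_{n\geq0}\kappa_n<+\infty.
\end{equation}

\begin{definition} {\bf (Carlier tree)}
A \emph{Carlier tree} with root $(x_\rt,x_\rt^*):=(x,x^*)$ is obtained by recursively choosing a $(\gamma_w,\kappa_{|w|})$-proximal pair $(a_w,a_w^*)$ for $(x_w,x_w^*)$ and setting
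\begin{equation}
\label{e:children}
(x_{w\sP},x^*_{w\sP}):=(a_w,x_w^*),\qquad (x_{w\sD},x^*_{w\sD}):=(x_w,a_w^*).
\end{equation}
We write
\[
d_w:=a_w-x_w,\quad d_w^*:=x_w^*-a_w^*,\quad C_w:=\scal{d_w}{d_w^*},\quad G_w:=G(x_w,x_w^*).
\]
The tree has \emph{exact steps} if $\kappa_n\equiv1$; in that case $C_w=\|x_w-a_w\|^2/\gamma_w$.
\end{definition}

By Fact~\ref{f:exist}, Carlier trees exist for all roots and parameters as soon as every $\kappa_n>1$, and trees with exact steps exist if $X$ is reflexive. The descendants of any node form a Carlier tree again. From \eqref{e:split}, we get
\begin{equation}
\label{e:rec}
G_w=C_w+G_{w\sP}+G_{w\sD},\qquad\text{hence}\qquad G_w=\sum_{|v|<n}C_{wv}+\sum_{|v|=n}G_{wv}
\end{equation}
for every $n$. All terms are nonnegative. Therefore
\begin{equation}
\label{e:T}
T_w:=\sum_{v\in\WW}C_{wv}\leq G_w,
\end{equation}
and along each branch $\omega$ the numbers $G_{\omega|n}$ decrease to a limit
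\begin{equation}
L(\omega):=\lim_{n\to\infty}G_{\omega|n}\in[0,+\infty].
\end{equation}

The root need not have a bracket, but a change of letter always creates one. Indeed, the pairs at $w\sD\sP$ and $w\sP\sD$ are $(a_{w\sD},a_w^*)$ and $(a_w,a^*_{w\sP})$, so that
\begin{equation}
\label{e:turn}
\begin{aligned}
&(d_w-d_{w\sD},\,d^*_{w\sD})\;\text{ is a bracket at $w\sD\sP$,}\\
&(d_{w\sP},\,d_w^*-d^*_{w\sP})\;\text{ is a bracket at $w\sP\sD$.}
\end{aligned}
\end{equation}

The move from $w$ to $w\sP$ is a proximal step of size $\gamma_w$ for $f-\scal{\cdot}{x_w^*}$, and the move to $w\sD$ is a proximal step of size $1/\gamma_w$ for $f^*-\scal{x_w}{\cdot}$. This suggests the next notion, which depends on the parameters only.

\begin{definition} {\bf (short branch)}
Set $\tau_{w\sP}:=\gamma_w$ and $\tau_{w\sD}:=1/\gamma_w$. A branch $\omega$ is \emph{short} if $\sum_{n\geq1}\tau_{\omega|n}<+\infty$. The set of short branches is denoted by $\Omega_0$.
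\end{definition}

Since $\tau_{w\sP}\tau_{w\sD}=1$, each node has at most one child with $\tau<1$. From some node on, a short branch always moves to that child, and so it is determined by that node. Hence $\Omega_0$ is at most countable. It is empty if the parameters are constant.

\section{The exact series}
\label{sec:main}

We must identify the limit of the remainder $\sum_{|w|=n}G_w$ in \eqref{e:rec}. This sum has $2^n$ terms, so it is not enough to control each branch separately. We regard the limit as a measure on the set of branches and show that this measure is carried by $\Omega_0$.

\begin{proposition}
\label{p:inner}
If the root of a Carlier tree has a bracket, then $G_\rt=T_\rt+\sum_{\omega\in\Omega_0}L(\omega)$.
\end{proposition}
\begin{proof}
Starting from a bracket at the root, Lemma~\ref{l:bracket} gives brackets at all nodes via
\begin{equation}
\label{e:prop}
(u_{w\sP},u^*_{w\sP}):=(u_w-d_w,d_w^*),\qquad (u_{w\sD},u^*_{w\sD}):=(d_w,u_w^*-d_w^*).
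\end{equation}
Thus every $G_w$ is finite. By \eqref{e:bracket}, \eqref{e:rec}, and \eqref{e:T}, the numbers $\mu_w:=G_w-T_w$ satisfy
\begin{equation}
\label{e:mu}
0\leq\mu_w\leq\scal{u_w}{u_w^*}\quad\text{and}\quad\mu_w=\mu_{w\sP}+\mu_{w\sD}.
\end{equation}
Because $T_\rt<+\infty$, we have $T_{\omega|n}\to0$ and so $\mu_{\omega|n}\downarrow L(\omega)$ for every branch $\omega$. The claim is therefore clear if $\mu_\rt=0$.

Assume that $\mu_\rt>0$. By \eqref{e:mu} and Kolmogorov's extension theorem, there is a probability measure $\mathbb P$ on the set of branches under which a branch begins with $w$ with probability $\mu_w/\mu_\rt$. It satisfies $\mathbb P(\{\omega\})=L(\omega)/\mu_\rt$. As $\Omega_0$ is countable, it suffices to prove that $\mathbb P(\Omega_0)=1$.

\emph{Step 1: Estimates at one node.}
Let $\mu_w>0$, so that $G_w>0$ and $C_w>0$. Drop the subscript $w$, write $\kappa=\kappa_{|w|}$, and set
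\[
p:=\frac{\mu_{w\sP}}{\mu},\qquad q:=\frac{\mu_{w\sD}}{\mu},\qquad c:=\frac{C}{\mu},\qquad \Lambda:=\frac{\|u\|\|u^*\|}{\mu}.
\]
Then $p+q=1$ and $\Lambda\geq1$. By \eqref{e:prop} and \eqref{e:mu},
\begin{equation}
\label{e:k1}
(p+c)\mu\leq\scal{u}{d^*}\leq\|u\|\|d^*\|,\qquad (q+c)\mu\leq\scal{d}{u^*}\leq\|d\|\|u^*\|.
\end{equation}
Multiply the first inequality by $\|d\|$, the second by $\|d^*\|$, and also the two by each other. Since $\|d\|\|d^*\|\leq\kappa c\mu$, we obtain
\begin{equation}
\label{e:k2}
\|d\|\leq\frac{\kappa c}{p+c}\|u\|,\qquad \|d^*\|\leq\frac{\kappa c}{q+c}\|u^*\|,\qquad pq\leq\kappa c\Lambda.
\end{equation}
Consequently,
\begin{subequations}
\label{e:k3}
\begin{align}
\|u_{w\sP}\|\|u^*_{w\sP}\|+\|u_{w\sD}\|\|u^*_{w\sD}\|
&\leq\|u\|\|d^*\|+\|d\|\|u^*\|+2\|d\|\|d^*\|\\
&\leq\kappa\mu\Lambda\Big(\frac{c}{q+c}+\frac{c}{p+c}+2c\Big)\\
&\leq\kappa(1+4c)\mu\Lambda.
\end{align}
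\end{subequations}
For the last line, note that both fractions are at most $1$, and that one of them is at most $2c$ because $\max\{p,q\}\geq\frac12$.

\emph{Step 2: Almost surely, $L(\omega)>0$.}
Almost surely, $\mu_{\omega|n}>0$ for all $n$. Let $p_n,q_n,c_n,\Lambda_n$ be the quantities of Step~1 at the node $\omega|n$. They are measurable with respect to the finite $\sigma$-algebra $\mathcal F_n$ generated by $\omega|n$. Given $\mathcal F_n$, the next letter is $\sP$ with probability $p_n$ and $\sD$ with probability $q_n$. So \eqref{e:k3} yields
\[
\mathbb E[\Lambda_{n+1}\mid\mathcal F_n]\leq\kappa_n(1+4c_n)\Lambda_n.
\]
Following the device of Robbins and Siegmund \cite{RS}, consider $\Lambda_n/\prod_{k<n}\big(\kappa_k(1+4c_k)\big)$. This is a nonnegative supermartingale, so it converges almost surely to a finite limit \cite[Section~11.7]{Williams}. On the other hand,
\[
\mathbb E\sum_{n\geq0}c_n=\sum_{w:\,\mu_w>0}\frac{\mu_w}{\mu_\rt}\cdot\frac{C_w}{\mu_w}\leq\frac{T_\rt}{\mu_\rt}<+\infty.
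\]
Therefore $\sum_nc_n<+\infty$ and $\sup_n\Lambda_n<+\infty$ almost surely. By \eqref{e:k2}, the numbers
\[
m_n:=\min\{p_n,q_n\}\leq2p_nq_n\leq2Kc_n\Lambda_n
\]
are almost surely summable. Given $\mathcal F_n$, the event $\mu_{\omega|(n+1)}<\frac12\mu_{\omega|n}$ has probability at most $m_n$. By L\'evy's conditional Borel--Cantelli lemma \cite[Section~12.15]{Williams}, almost surely only finitely many of these events occur. Hence $\mu_{\omega|(n+1)}=(1-m_n)\mu_{\omega|n}$ for all large $n$. Since $m_n\leq\frac12$ and $\sum_nm_n<+\infty$, it follows that $L(\omega)>0$ almost surely.

\emph{Step 3: Every branch with $\ell:=L(\omega)>0$ is short.}
Let $w=\omega|n$ and suppose that the next letter is $\sP$. Then $p\mu\geq\ell$, so \eqref{e:prop} and \eqref{e:k2} give
\[
\|u_{w\sP}\|\leq(1+\kappa_nC_w/\ell)\|u_w\|\quad\text{and}\quad\|u^*_{w\sP}\|\leq\kappa_n\|u_w^*\|.
\]
If the next letter is $\sD$, the same estimates hold with $u$ and $u^*$ interchanged. In either case, both norms grow by a factor of at most $\kappa_n(1+C_{\omega|n}/\ell)$. The product of these factors is finite, so both norms are bounded along $\omega$ by some $M$. By \eqref{e:k1}, we have $\|d_w^*\|\geq\ell/M$ when the next letter is $\sP$, and $\|d_w\|\geq\ell/M$ when it is $\sD$. In both cases, \eqref{e:three} yields
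\[
\tau_{\omega|(n+1)}\leq\frac{2KM^2}{\ell^2}\,C_{\omega|n}.
\]
The right side is summable, so $\omega\in\Omega_0$. Together with Step~2, this proves $\mathbb P(\Omega_0)=1$.
\end{proof}

For a general root, the two outer branches $\sD^\infty$ and $\sP^\infty$ need a separate argument. It amounts to the minimizing property of the proximal point algorithm, which is classical for exact steps in Hilbert spaces \cite{Guler}.

\begin{lemma}
\label{l:outer}
If $\sD^\infty$ is not short and $\sum_nC_{\sD^n}<+\infty$, then
\begin{equation}
\label{e:outer}
G_\sD=\sum_{n\geq1}\big(C_{\sD^n}+G_{\sD^n\sP}\big).
\end{equation}
The same statement holds with $\sP$ and $\sD$ interchanged.
\end{lemma}
\begin{proof}
For $n\geq1$, abbreviate the subscript $\sD^n$ by $n$. Then $x_n^*\in\dom f^*$, $d_n^*=x_n^*-x_{n+1}^*$, and $x_{n+1}^*\in\partial f(x+d_n)$. Set $g:=f^*-\scal{x}{\cdot}$. By the Fenchel--Moreau theorem, $\inf g=-f(x)$. The Fenchel--Young equality at $(x+d_n,x_{n+1}^*)$ shows that, for every $y^*\in X^*$,
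\begin{equation}
\label{e:g}
g(y^*)-g(x_{n+1}^*)=\scal{d_n}{y^*-x_{n+1}^*}+G(x+d_n,y^*).
\end{equation}
Taking $y^*=x_n^*$ gives $g(x_n^*)-g(x_{n+1}^*)=C_n+G_{\sD^n\sP}\geq0$. Since $G_\sD=g(x_1^*)+f(x)$, it remains to show that $g(x_n^*)\downarrow\inf g$.

If this fails, there are $y^*\in\dom f^*$ and $\ell>0$ with $g(x_n^*)\geq g(y^*)+\ell$ for all $n$. Then \eqref{e:g} and $C_n\geq0$ give
\[
\ell\leq\scal{d_n}{x_{n+1}^*-y^*}\leq\scal{d_n}{x_n^*-y^*}\leq\|d_n\|\|x_n^*-y^*\|.
\]
Multiplying by $\|d_n^*\|$ and using \eqref{e:three}, we get $\|d_n^*\|\leq(KC_n/\ell)\|x_n^*-y^*\|$. Thus
\[
\|x_{n+1}^*-y^*\|\leq(1+KC_n/\ell)\|x_n^*-y^*\|,
\]
and these norms are bounded by some $M$. It follows that $\|d_n\|\geq\ell/M$ and, by \eqref{e:three}, that $1/\gamma_n\leq2KM^2C_n/\ell^2$. So $\sD^\infty$ is short, a contradiction.

For the branch $\sP^\infty$, abbreviate $\sP^n$ by $n$ and take $g:=f-\scal{\cdot}{x^*}$, whose infimum is $-f^*(x^*)$. Now $d_n=x_{n+1}-x_n$, and \eqref{e:g} becomes
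\[
g(y)-g(x_{n+1})=\scal{x_{n+1}-y}{d_n^*}+G(y,x^*-d_n^*).
\]
The same argument applies, with $\ell\leq\|y-x_n\|\|d_n^*\|$ and $\gamma_n\leq2KM^2C_n/\ell^2$.
\end{proof}

We are ready for the main result.

\begin{theorem} {\bf (an exact series for the gap)}
\label{t:main}
Let $(\gamma_w)_{w\in\WW}$ be arbitrary positive parameters. Then the following hold:
\begin{enumerate}
\item For every $f$ as in \eqref{e:f}, every $(x,x^*)\in X\times X^*$, and every Carlier tree with this root,
\begin{equation}
\label{e:main}
f(x)+f^*(x^*)-\scal{x}{x^*}=\sum_{w\in\WW}C_w+\sum_{\omega\in\Omega_0}L(\omega)\qquad\text{in $[0,+\infty]$.}
\end{equation}
\item The identity
\begin{equation}
\label{e:main2}
f(x)+f^*(x^*)-\scal{x}{x^*}=\sum_{w\in\WW}C_w
\end{equation}
holds for all such functions, roots, and trees if and only if no branch is short. In particular, it holds for constant parameters.
\end{enumerate}
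\end{theorem}
\begin{proof}
(i): If $T_\rt=+\infty$, then both sides are infinite by \eqref{e:T}. Assume that $T_\rt<+\infty$. Let $\Phi_w$ be the sum of $T_w$ and of the numbers $L(\omega)$ over all short branches beginning with $w$. For $n\geq1$, the node $\sD^n\sP$ has a bracket by \eqref{e:turn}. Shortness does not depend on the first few steps of a branch, so Proposition~\ref{p:inner}, applied to the subtree at this node, gives $G_{\sD^n\sP}=\Phi_{\sD^n\sP}$.

If $\sD^\infty$ is not short, then \eqref{e:outer} holds. If $\sD^\infty$ is short, we let $N\to\infty$ in
\[
G_\sD=\sum_{n=1}^{N-1}\big(C_{\sD^n}+G_{\sD^n\sP}\big)+G_{\sD^N}
\]
and obtain \eqref{e:outer} with the additional term $L(\sD^\infty)$. Apart from the words $\sD^n$ and the branch $\sD^\infty$, each word or branch beginning with $\sD$ begins with $\sD^n\sP$ for exactly one $n\geq1$. Hence $G_\sD=\Phi_\sD$ in both cases. Likewise $G_\sP=\Phi_\sP$, and so $G_\rt=C_\rt+\Phi_\sP+\Phi_\sD=\Phi_\rt$.

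(ii): ``$\Leftarrow$'' follows from (i). For ``$\Rightarrow$'', let $f=\frac12\|\cdot\|^2$, and pick $z\in X$ and $z^*\in X^*$ with $\|z\|=\|z^*\|=\scal{z}{z^*}=1$. For real $s$ and $t$, we have $G(sz,tz^*)=\frac12(t-s)^2$. With $r:=(s+\gamma t)/(1+\gamma)$, the pair $(rz,rz^*)$ is $(\gamma,1)$-proximal for $(sz,tz^*)$, and
\begin{equation}
\label{e:energy}
t-r=\frac{t-s}{1+\gamma},\qquad r-s=\frac{t-s}{1+1/\gamma}.
\end{equation}
These pairs form a Carlier tree with root $(0,z^*)$ for which $L(\omega)=\frac12\prod_{n\geq1}(1+\tau_{\omega|n})^{-2}$. This number is positive for every short branch. By (i), \eqref{e:main2} fails if $\Omega_0\neq\varnothing$.
\end{proof}

\begin{corollary} {\bf (completing the series lower bound)}
\label{c:Hilbert}
Let $X$ be a Hilbert space and let $(\gamma_k)_{k\geq1}$ be positive. Generate $(x_w,x_w^*)$ from $(x,x^*)$ by \eqref{e:children}, where
\[
\gamma_w:=\gamma_{|w|+1},\qquad a_w:=\prox_{\gamma_wf}(x_w+\gamma_wx_w^*),\qquad a_w^*:=x_w^*+(x_w-a_w)/\gamma_w.
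\]
Then, with $(a_k)_{k\geq1}$ as in \eqref{e:BSW},
\begin{equation}
\label{e:compare}
G(x,x^*)\geq\sum_{w\in\WW}\frac{\|x_w-a_w\|^2}{\gamma_w}\geq\sum_{k=1}^\infty\frac{\|x-a_k\|^2}{\gamma_k}.
\end{equation}
The first inequality is an equality for all $f$ and $(x,x^*)$ if and only if
\[
\sum_{k\geq1}\min\{\gamma_k,1/\gamma_k\}=+\infty.
\]
In particular, \eqref{e:intro} holds. The second inequality is strict whenever $\partial f$ is at most single-valued, $x^*\notin\partial f(x)$, and the last series is finite.
\end{corollary}
\begin{proof}
We have $a_k=a_{\sD^{k-1}}$, so \eqref{e:compare} follows from \eqref{e:exact} and \eqref{e:T}. The least value of $\sum_n\tau_{\omega|n}$ over all branches is $\sum_k\min\{\gamma_k,1/\gamma_k\}$. The criterion thus follows from Theorem~\ref{t:main}(ii), whose counterexample has exact steps. Under the last set of assumptions, $a_\rt^*\neq x^*$. Hence $x^*\notin\partial f(a_\rt)$ and $C_\sP>0$.
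\end{proof}

\begin{remark}
Keeping only $C_\rt$ in \eqref{e:main}, applying \eqref{e:pair}, and letting $\kappa_0\downarrow1$ gives back \eqref{e:Yang}. When $X=\RR$, the gap is the excess area in the usual picture of Young's inequality, and \eqref{e:intro} with $\gamma=1$ exhausts this area by squares. Exhaustions of planar regions along binary trees go back to Archimedes; see \cite{Kalinin} for one that involves triangles and Legendre duality.
\end{remark}

\section{Reverse inequalities and error bounds}
\label{sec:reverse}

In this section, the tree has exact steps and a constant parameter $\gamma$. We set
\begin{equation}
S_\gamma:=\sum_{n\geq0}C_{\sD^n}\quad\text{and}\quad S_\gamma^*:=\sum_{n\geq0}C_{\sP^n}.
\end{equation}
In a Hilbert space, $S_\gamma$ is the series in \eqref{e:BSW} with $\gamma_k\equiv\gamma$. By the symmetry of \eqref{e:pair}, $S_\gamma^*$ is the same series for $f^*$, $1/\gamma$, and $(x^*,x)$; compare \cite[Theorem~4.5]{BSW}.

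\begin{lemma}
\label{l:run}
For every $w\in\WW$,
\begin{equation}
\sum_{k\geq1}G_{w\sD^k\sP}\leq\tfrac12C_w\quad\text{and}\quad\sum_{k\geq1}G_{w\sP^k\sD}\leq\tfrac12C_w.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{e:bracket}, \eqref{e:turn}, and \eqref{e:exact},
\[
G_{w\sD\sP}\leq\scal{d_w}{d^*_{w\sD}}-C_{w\sD}\leq\frac{\|d_w\|^2}{2\gamma}+\frac{\gamma\|d^*_{w\sD}\|^2}{2}-C_{w\sD}=\tfrac12(C_w-C_{w\sD}).
\]
Replace $w$ by $w\sD^{k-1}$ and sum over $k$. The second estimate follows in the same way from $G_{w\sP\sD}\leq\scal{d_{w\sP}}{d_w^*}-C_{w\sP}$.
\end{proof}

Let $\rho(w)$ be the number of maximal blocks of equal letters in $w$; for instance, $\rho(\rt)=0$ and $\rho(\sD\sD\sP\sD)=3$. We truncate the series \eqref{e:main2} according to $\rho$:
\begin{equation}
\Sigma_m:=\sum_{\rho(w)\leq m}C_w,\qquad R_m:=\sum_{\rho(w)>m}C_w.
\end{equation}

\begin{theorem} {\bf (reverse inequalities)}
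\label{t:reverse}
For every $(x,x^*)\in X\times X^*$ and $\gamma>0$,
\begin{equation}
\label{e:reverse}
S_\gamma+S_\gamma^*-C_\rt\leq G(x,x^*)\leq S_\gamma+S_\gamma^*.
\end{equation}
Moreover,
\begin{equation}
\label{e:rate}
(\forall m\geq1)\quad(1-2^{-m})\,G(x,x^*)\leq\Sigma_m\leq G(x,x^*).
\end{equation}
\end{theorem}
\begin{proof}
By Theorem~\ref{t:main}, $G_w=T_w$ for all $w$, and $G_\rt=\Sigma_m+R_m$. Each word with more than one block begins with exactly one of the words $\sD^k\sP$ and $\sP^k\sD$, where $k\geq1$. So Lemma~\ref{l:run} gives $R_1\leq C_\rt$. Since $\Sigma_1=S_\gamma+S_\gamma^*-C_\rt$, this proves \eqref{e:reverse}.

If $G_\rt=+\infty$, it follows that $\Sigma_1=+\infty$, and \eqref{e:rate} holds. Assume that $G_\rt<+\infty$ and let $m\geq2$. Each word with more than $m$ blocks has exactly one prefix of the form $wi^kj$, where $\rho(w)=m-1$, $j$ is the last letter of $w$, $i$ is the other letter, and $k\geq1$. By Lemma~\ref{l:run},
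\[
R_m\leq\tfrac12\sum_{\rho(w)=m-1}C_w=\tfrac12(R_{m-2}-R_{m-1}).
\]
Equivalently, $R_{m-1}+R_m\leq\frac12(R_{m-2}+R_{m-1})$. Because $R_0+R_1\leq R_0+C_\rt=G_\rt$, induction yields $R_m\leq R_m+R_{m+1}\leq2^{-m}G_\rt$ for all $m\geq0$.
\end{proof}

For $m\geq1$, the sum $\Sigma_m$ still has infinitely many terms. In Hilbert spaces, we can also bound the error of a finite truncation.

\begin{proposition}
\label{p:depth}
Let $X$ be a Hilbert space, let $(u,u^*)$ be a bracket for $(x,x^*)$, and let $n\geq1$. Then
\begin{equation}
\label{e:depth}
0\leq G(x,x^*)-\sum_{|w|<n}C_w\leq\frac1n\Big(\frac{\|u\|^2}{2\gamma}+\frac{\gamma\|u^*\|^2}{2}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Use the brackets \eqref{e:prop} and set $Q_w:=\|u_w\|^2/(2\gamma)+\gamma\|u_w^*\|^2/2$. Expanding the squares and using $d_w=\gamma d_w^*$ and \eqref{e:bracket}, we find
\[
Q_w-Q_{w\sP}-Q_{w\sD}=\scal{u_w-d_w}{d_w^*}+\scal{d_w}{u_w^*-d_w^*}\geq G_{w\sP}+G_{w\sD}.
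\]
Summing over $|w|<n$ gives $\sum_{k=1}^n\sum_{|w|=k}G_w\leq Q_\rt$. By \eqref{e:rec}, the inner sums decrease with $k$, and the last one is the difference in \eqref{e:depth}.
\end{proof}

\section{Asymptotic behaviour}
\label{sec:asymp}

The limit of Carlier's bound as $\gamma\to0^+$ is irregular at boundary points of the domain; see \cite[Remark~6.6]{BSW}. For the series $S_\gamma$, both limits can be computed at every point. The limit as $\gamma\to+\infty$ is a discrete counterpart of the classical energy identity for subgradient flows \cite{Brezis}.

\begin{theorem}
\label{t:asy}
Let $X$ be reflexive and let $(x,x^*)\in X\times X^*$. For each $\gamma>0$, choose a Carlier tree with this root, exact steps, and constant parameter $\gamma$. Then the following hold:
\begin{enumerate}
\item $S_\gamma<+\infty$ if and only if $x\in\dom f$.
\item $\lim_{\gamma\to0^+}S_\gamma=\iota_{\dom f}(x)$.
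\item $\lim_{\gamma\to+\infty}S_\gamma=G(x,x^*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider the Moreau envelope
\[
E_\gamma:=\inf_{y^*\in X^*}\Big(G(x,y^*)+\tfrac\gamma2\|x^*-y^*\|^2\Big).
\]
By \eqref{e:split} at $(x,y^*)$ and by \eqref{e:exact},
\[
G(x,y^*)\geq G_\sD+C_\rt-\scal{d_\rt}{x^*-y^*}\geq G_\sD+\tfrac12C_\rt-\tfrac\gamma2\|x^*-y^*\|^2,
\]
with equality for $y^*=a_\rt^*$. Thus $E_\gamma=G_\sD+\frac12C_\rt$. If $S_\gamma<+\infty$, then Lemmas~\ref{l:outer} and~\ref{l:run} give $G_\sD\leq S_\gamma-\frac12C_\rt$. Also, $S_\gamma\leq C_\rt+G_\sD\leq G_\rt$ by \eqref{e:rec} and \eqref{e:T}. Altogether,
\[
E_\gamma\leq S_\gamma\leq\min\{2E_\gamma,G(x,x^*)\}.
\]
Now $E_\gamma$ is finite exactly when $x\in\dom f$, which gives (i). As $\gamma\to0^+$, it decreases to $\inf G(x,\cdot)=\iota_{\dom f}(x)$, which gives (ii). As $\gamma\to+\infty$, it increases to $G(x,x^*)$ because $G(x,\cdot)$ is nonnegative and lower semicontinuous. This gives (iii).
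\end{proof}

\section{Examples}
\label{sec:examples}

Both examples use exact steps and a constant parameter.

\begin{example} {\bf (energy)}
Let $X$ be a Hilbert space, $f=\frac12\|\cdot\|^2$, and $x\neq x^*$, so that $G_\rt=\frac12\|x-x^*\|^2$. As in \eqref{e:energy}, we have $G_{w\sP}=G_w/(1+\gamma)^2$ and $G_{w\sD}=\gamma^2G_w/(1+\gamma)^2$. For $\gamma=1$, this gives $G_w=2C_w=4^{-|w|}G_\rt$. Summing geometric series, we obtain
\[
C_\rt=\tfrac12G_\rt,\qquad S_1=\tfrac23G_\rt,\qquad\Sigma_1=\tfrac56G_\rt,\qquad\Sigma_m=\big(1-\tfrac12\cdot3^{-m}\big)G_\rt.
\]
So the best possible geometric rate in \eqref{e:rate} lies between $\frac13$ and $\frac12$; we have not determined it.

For $\gamma=n$, the error in \eqref{e:depth} is at least $G_{\sD^n}\geq e^{-2}G_\rt$. With $u=u^*=x^*-x$, the upper bound there is $(1+n^{-2})G_\rt$. Hence the order $1/n$ in Proposition~\ref{p:depth} is optimal.
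\end{example}

\begin{example} {\bf (staircase)}
Let $X=\RR$, $\gamma=1$, $(x,x^*)=(0,0)$, $0<r<1$, and $t_k:=1+r+\dots+r^k$. Let $\Gamma\subseteq\RR^2$ consist of the polygonal line through
\[
(t_0,1),\;(t_1,1),\;(t_1,r),\;(t_2,r),\;(t_2,r^2),\;\dots,
\]
the ray $\left[1/(1-r),+\infty\right[\times\{0\}$, and the mirror images of both in the diagonal. The set $\{(s,-t):(s,t)\in\Gamma\}$ is a complete nondecreasing curve, so it equals $\gr\partial f$ for some $f$ as in \eqref{e:f}; see \cite[Section~24]{Rocky}. The proximal pairs at $\sP^k$ and $\sD^k$ are $(t_k,-r^k)$ and $(r^k,-t_k)$, respectively. Thus $C_\rt=1$ and $S_1=S_1^*=1/(1-r^2)$. The gap $G(0,0)=f(0)-\min f$ is the area under $\Gamma$, namely $1+2r/(1-r^2)$. Therefore
\[
G(0,0)=S_1+S_1^*-\frac{1-r}{1+r}\,C_\rt.
\]
The coefficient $(1-r)/(1+r)$ takes every value in $\left]0,1\right[$. Hence the multiples of $C_\rt$ subtracted on the two sides of \eqref{e:reverse}, namely $1$ and $0$, are both optimal.
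\end{example}

\section{Fitzpatrick functions of higher order}
\label{sec:cyc}

The proof of \eqref{e:BSW} in \cite{BSW} goes through a bound for general operators \cite[Theorem~7.3]{BSW}. We finish by extending that bound from paths to trees. Let $X$ be a Hilbert space and let $A$ be maximally monotone on $X$. For a list $B$ of $N\geq0$ points $(b_k,b_k^*)$ of $\gr A$, set
\[
H(B;x,x^*):=\sum_{k=0}^N\scal{b_{k+1}-b_k}{b_k^*},\quad\text{where $b_0:=b_{N+1}:=x$ and $b_0^*:=x^*$.}
\]
The Fitzpatrick function of order $n\geq2$ (see \cite{BBBRW}) is $F_{A,n}(x,x^*)=\scal{x}{x^*}+\sup_BH(B;x,x^*)$, where $B$ ranges over the lists of length $n-1$. Given positive parameters $(\gamma_w)_{w\in\WW}$, define a tree by \eqref{e:children} with
\[
a_w:=(\operatorname{Id}+\gamma_wA)^{-1}(x_w+\gamma_wx_w^*),\qquad a_w^*:=x_w^*+(x_w-a_w)/\gamma_w\in Aa_w.
\]

\begin{theorem}
Let $\mathcal T\subseteq\WW$ have $n-1\geq1$ elements and contain every prefix of each of them. Then
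\begin{equation}
\label{e:Fn}
F_{A,n}(x,x^*)-\scal{x}{x^*}\geq\sum_{w\in\mathcal T}\frac{\|x_w-a_w\|^2}{\gamma_w}.
\end{equation}
\end{theorem}
\begin{proof}
If $B$ consists of a list $B'$, followed by $(a,a^*)$, followed by a list $B''$, then the definition of $H$ gives
\[
H(B;x,x^*)=\scal{a-x}{x^*-a^*}+H(B';a,x^*)+H(B'';x,a^*).
\]
For $(a,a^*)=(a_\rt,a_\rt^*)$, the first term on the right is $\|x-a_\rt\|^2/\gamma_\rt$. Also, $H=0$ for the empty list. Induction on the size of $\mathcal T$, applied to the subtrees at $\sP$ and $\sD$, thus produces an ordering $B$ of $(a_w,a_w^*)_{w\in\mathcal T}$ for which $H(B;x,x^*)$ equals the right side of \eqref{e:Fn}.
\end{proof}

The choice $\mathcal T=\{\rt,\sD,\dots,\sD^{n-2}\}$ gives the resolvent bound in \cite[Theorem~7.3]{BSW}. Suppose now that $A=\partial f$, that no branch is short, and that $\mathcal T$ increases to $\WW$. By Theorem~\ref{t:main}, the lists built above then form an explicit maximizing sequence for the known formula $\sup_nF_{\partial f,n}(x,x^*)=f(x)+f^*(x^*)$ of \cite[Theorem~3.5]{BBBRW}.

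\end{document}
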